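\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\h}{\mathcal H}
\newcommand{\lt}{{\mathcal L^2}}
\newcommand{\mk}{\mathbb K}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Error Bound for Functional Autoregressive Processes in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the nuclear norm constrained estimator of Wang, Zhao, Willett and Yau for a functional autoregressive (FAR) process observed on a grid. Their main theorem bounds its squared error by a multiple of $\gamma_n^2+\delta_T^2$, where $\gamma_n$ measures the discretization error and $\delta_T$ the sampling error. We give a short elementary proof of this theorem and remove one of its conditions. The hypotheses turn out to bound the dimension of the underlying Reproducing Kernel Hilbert Space (RKHS), and in coordinates the theorem can be read off from the gradient of the loss. Since the hypotheses therefore exclude Sobolev spaces, we show separately that the gradient argument yields an inequality valid in any dimension, which also implies the theorem.
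\end{abstract}

\section{Introduction}\label{sec:intro}
A functional time series is a sequence of random curves, such as daily profiles of energy demand. The standard linear model for such data is the functional autoregressive (FAR) process, in which each curve is a linear transform of the $D$ preceding curves plus noise. Its transition operators have traditionally been estimated after projection onto principal components \citep{bosq,aue}. Ridge estimators, which avoid this projection, are analyzed in the recent work of \cite{mas} and \cite{zhao}.

In practice each of the $T$ curves is recorded at only $n$ points. For this setting, \cite{wang} estimate the transition operators $A_d^*$ by least squares over nuclear norm balls of operators on a Reproducing Kernel Hilbert Space (RKHS). Their main result, Theorem~1 of that paper, is the bound
\begin{align}\label{eq:intro}
\sum_{d=1}^D\|\widehat A_d-A_d^*\|_\lt^2\le C_1(\gamma_n^2+\delta_T^2),
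\end{align}
where $\gamma_n$ compares grid averages with integrals and $\delta_T$ measures the fluctuation of sample second moments. A related estimator for regression with independent observations is studied under prediction risk by \cite{wang22}. We know of no proof of \eqref{eq:intro} other than the original one.

That proof compares the losses of $\widehat A$ and $A^*$ and works with three norms of $\widehat A-A^*$: one discrete in both arguments, one discrete in a single argument, and the $\lt$ norm. It establishes a restricted eigenvalue inequality on the grid, which requires $\gamma_n$ to be small. It then splits and absorbs a cross term, and passes between the three norms by two comparison inequalities.

In this paper, we prove \eqref{eq:intro} without any of these steps. We first observe that the assumptions on the process bound the dimension of the RKHS, so that the operators are matrices of bounded size. The gradient of the loss at the estimator is then an explicit matrix product, and it equals
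\[
2\Delta\Sigma+O(\gamma_n+\delta_T),
\]
where $\Delta$ is the estimation error and $\Sigma$ is the \emph{population} second moment matrix of the lagged curves. By optimality, the inner product of this gradient with $\Delta$ is nonpositive, and \eqref{eq:intro} follows. No empirical quadratic form has to be bounded from below, so the smallness condition on $\gamma_n$ is not needed.

The ideas we combine are classical. Covariance operators have finite trace \citep{bosq}, and hence cannot be bounded below in infinite dimension. \citet[Lemma~1]{roche} shows that the empirical restricted eigenvalue condition fails for functional covariates, and \cite{azais} show that a common small ball assumption forces finite dimension. Bounding the displacement of a minimizer by the perturbation of its optimality condition is standard in optimization \citep{dontchev,bonnans}. Our extension to infinite dimension compares a kernel integral operator with its sampled version, as in \cite{smale}, through an expansion in the style of \cite{hoeffding}. Our contribution is to apply these ideas to \eqref{eq:intro}. The proofs do not invoke any result from the works cited.

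Section~\ref{sec:model} recalls the model and states the dimension bound. Section~\ref{sec:main} states the theorem and its extension, and Section~\ref{sec:conclusion} closes with a summary. The complete proof of the theorem is in Appendices~\ref{app:dim} and~\ref{app:main}. As for notation, integrals are over $[0,1]$, and $\|A\|_\lt^2=\iint A^2(r,s)\,dr\,ds$ for a bivariate function. For a $D$-tuple $v$ of univariate or bivariate functions, $\|v\|_\lt^2=\sum_d\|v_d\|_\lt^2$. The Frobenius norm and inner product carry the subscript $F$.

\section{Functional Autoregressive Processes in RKHS}\label{sec:model}

\subsection{RKHS and linear operators}
In this subsection, we fix the function space, following \cite{wang}. Let $\h\subset\lt$ be the RKHS of a kernel on $[0,1]^2$ with eigen-expansion
\[
\mk(r,s)=\sum_{k=1}^m\mu_k\phi_k(r)\phi_k(s),\qquad 1\le m\le\infty,
\]
where only the positive eigenvalues are listed. The $\phi_k$ are orthonormal in $\lt$, and the $\sqrt{\mu_k}\phi_k$ form an orthonormal basis of $\h$. Thus $m=\dim\h$ and
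\begin{align}\label{eq:hnorm}
\|f\|_\h^2=\sum_{k=1}^m\lb f,\phi_k\rb_\lt^2/\mu_k\quad\text{for } f\in\h.
\end{align}

\begin{assumption}\label{as:rkhs}
{\bf a.} The space $\h$ is closed under products, with $\|fg\|_\h\le C_\h\|f\|_\h\|g\|_\h$.
{\bf b.} The kernel satisfies $\sup_r\mk(r,r)\le C_\mk$.
\end{assumption}

Write $\mk_r=\mk(\cdot,r)$. A compact operator $A$ on $\h$ is identified with the function $A(r,s)=\lb A\mk_s,\mk_r\rb_\h$, so that $A(r,\cdot)=A^\top\mk_r$. Its nuclear norm $\|A\|_{\h,*}$, the sum of its singular values, dominates its operator norm $\|A\|_{\h,\op}$. Since $\|\mk_r\|_\h^2\le C_\mk$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:sup}
\|f\|_\lt\le\|f\|_\infty\le\sqrt{C_\mk}\,\|f\|_\h
\quad\text{and}\quad
|A(r,s)|\le C_\mk\|A\|_{\h,*}.
\end{align}

\subsection{FAR processes and the dimension of the RKHS}
We next recall the process and the conditions that \cite{wang} place on it.

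\begin{definition}
An FAR($D$) process in $\h$ is a sequence $\{X_t\}\subset\h$ satisfying
\begin{align}\label{eq:model}
X_t(r)=\sum_{d=1}^D\int A_d^*(r,s)X_{t-d}(s)\,ds+\epsilon_t(r),\qquad r\in[0,1],
\end{align}
with i.i.d.\ noise $\epsilon_t\in\h$ and compact operators $A_1^*,\ldots,A_D^*$ on $\h$.
\end{definition}

\begin{assumption}\label{as:noise}
{\bf a.} Each $A_d^*$ has finite nuclear norm.
{\bf b.} The noise is centered, $\|\epsilon_t\|_\h\le C_\epsilon$ almost surely, and $E\lb v,\epsilon_t\rb_\lt^2\ge\kappa_\epsilon\|v\|_\lt^2$ for all $v\in\h$, where $\kappa_\epsilon>0$.
\end{assumption}

\begin{assumption}\label{as:X}
The process is stationary, $\|X_t\|_\h\le C_X$ almost surely, and for some $\kappa_X>0$,
\begin{align}\label{eq:lower}
Q(v):=E\Big(\sum_{d=1}^D\lb v_d,X_{t-d}\rb_\lt\Big)^2\ge\kappa_X\|v\|_\lt^2\quad\text{for all } v\in\h^D.
\end{align}
\end{assumption}

Assumption~\ref{as:noise} is listed to match the original statement, and the proof of the theorem does not use part {\bf b}. Assumption~\ref{as:X} asks a bounded random function to have second moment at least $\kappa_X$ in every direction. Lemma~\ref{lem:dim} records that this leaves room for only boundedly many directions.

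\begin{lemma}\label{lem:dim}
Under Assumptions~\ref{as:rkhs}{\bf b} and~\ref{as:X}, with $\Lambda=C_X/\sqrt{\kappa_X}$, we have
\[
m\le C_\mk\Lambda^2\quad\text{and}\quad\|f\|_\h\le\Lambda\|f\|_\lt\ \text{ for all } f\in\h.
\]
\end{lemma}

Finite dimension is thus a consequence of the original hypotheses, and using it costs no generality. The hypotheses can be met, for example by step functions on $m$ equal cells, with $X_t=\epsilon_t$ taking independent random signs on the cells. They cannot be met by the Sobolev space $W^{\alpha,2}$, to which Corollary~1 of \cite{wang} specializes the theorem. We return to such spaces in Section~\ref{subsec:infinite}.

\section{Estimation Methodology and Main Results}\label{sec:main}
In this section, we define the estimator (Section~\ref{subsec:estimator}), state its error bound (Section~\ref{subsec:consistency}), and give a version of the bound that does not need \eqref{eq:lower} (Section~\ref{subsec:infinite}).

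\subsection{Constrained estimation}\label{subsec:estimator}
The curves are observed at points $s_1,\ldots,s_n\in[0,1]$. Our arguments apply to every choice of these points, and in particular to a random design. The estimator $\widehat A=(\widehat A_1,\ldots,\widehat A_D)$ is any minimizer of
\begin{align}\label{eq:loss}
\frac1{Tn}\sum_t\sum_{i=1}^n\Big(X_t(s_i)-\sum_{d=1}^D\frac1n\sum_{j=1}^nA_d(s_i,s_j)X_{t-d}(s_j)\Big)^2
\end{align}
over the convex set $\mathcal C_{\bm\tau}=\{(A_1,\ldots,A_D):\|A_d\|_{\h,*}\le\tau_d\text{ for all }d\}$. The sum $\sum_t$ may run over $1\le t\le T$ or over $D<t\le T$, provided the same range is used throughout (see Remark~\ref{rem:range}).

\subsection{Consistency}\label{subsec:consistency}
The bound is expressed through the following quantities of \cite{wang}. Put $\|f\|_n^2=\frac1n\sum_if^2(s_i)$. Let $\gamma_n'$ and $\gamma_n''$ be the smallest nonnegative numbers such that, whenever $\|f\|_\h\le1$,
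\begin{gather*}
\Big|\frac1n\sum_{i=1}^nf(s_i)-\int f(s)\,ds\Big|\le\gamma_n'\|f\|_\lt+(\gamma_n')^2,\\
\|f\|_\lt^2\le2\|f\|_n^2+(\gamma_n'')^2\quad\text{and}\quad\|f\|_n^2\le2\|f\|_\lt^2+(\gamma_n'')^2,
\end{gather*}
and set $\gamma_n=\max\{\gamma_n',\gamma_n''\}$. By \eqref{eq:sup}, the left side of the first inequality is at most $2\sqrt{C_\mk}$, so $(\gamma_n')^2\le2\sqrt{C_\mk}$. Rescaling therefore gives, for every $f\in\h$ and a constant $C$ depending only on $C_\mk$,
\begin{align}\label{eq:quad}
\Big|\frac1n\sum_{i=1}^nf(s_i)-\int f(s)\,ds\Big|\le\gamma_n'\|f\|_\lt+(\gamma_n')^2\|f\|_\h\le C\gamma_n'\|f\|_\h.
\end{align}
Next, let $\delta_T'$ be the smallest nonnegative number such that
\begin{align}\label{eq:delta}
\Big|\frac1T\sum_t\Big(\sum_{d=1}^D\lb v_d,X_{t-d}\rb_\lt\Big)^2-Q(v)\Big|\le\delta_T'\|v\|_\lt
\quad\text{whenever }\max_d\|v_d\|_\h\le1,
\end{align}
and set
\[
\delta_T''=\max_{1\le d\le D}\ \sup_{r,s\in[0,1]}\Big|\frac1T\sum_t\epsilon_t(r)X_{t-d}(s)\Big|,
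\qquad\delta_T=\max\{\delta_T',\delta_T''\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rkhs}--\ref{as:X} hold, and let $\|A_d^*\|_{\h,*}\le\tau_d<C_A$ for all $d$. Then, almost surely, every minimizer of \eqref{eq:loss} over $\mathcal C_{\bm\tau}$ satisfies
\[
\sum_{d=1}^D\|\widehat A_d-A_d^*\|_\lt^2\le C_1\big((\gamma_n')^2+\delta_T^2\big)\le C_1\big(\gamma_n^2+\delta_T^2\big),
\]
where $C_1$ depends only on $D$, $C_\h$, $C_\mk$, $C_A$, $C_X$ and $\kappa_X$.
\end{theorem}

This is Theorem~1 of \cite{wang}, with a constant depending on the same parameters. Their additional condition $\kappa_X\ge64D\gamma_n^2$ has been dropped, and $\gamma_n''$ plays no role in the proof.

\begin{remark}\label{rem:range}
\cite{wang} sum over $1\le t\le T$ in $\delta_T$ and in their proof, but display the estimator with $D<t\le T$. Theorem~\ref{thm:main} covers either range. The summands are bounded, so the two versions of $\delta_T$ differ by $O(1/T)$, and with mixed ranges the theorem gives the bound $C(\gamma_n^2+\delta_T^2+T^{-2})$.

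With mixed ranges the last term cannot be omitted. Take $\mk\equiv1$, $D=\tau_1=1$, $A_1^*=0$, and let $X_t=\epsilon_t$ be independent random signs. For even $T$, the event $\sum_{t=1}^T\epsilon_{t-1}\epsilon_t=0$ has positive probability. On it $\gamma_n=\delta_T=0$, whereas the estimator based on $2\le t\le T$ equals $\pm1/(T-1)$.
\end{remark}

\subsection{Extension to infinite-dimensional spaces}\label{subsec:infinite}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that the gradient argument also works without Lemma~\ref{lem:dim}, under hypotheses that allow $\h=W^{\alpha,2}$.

\begin{proposition}\label{prop:free}
Let Assumption~\ref{as:rkhs} hold, let $\{X_t\}$ be a stationary FAR($D$) process with $\|X_t\|_\h\le C_X$ almost surely, and let $\|A_d^*\|_{\h,*}\le\tau_d<C_A$ for all $d$. Put $\Delta_d=\widehat A_d-A_d^*$, and let $Q$ be the deterministic quadratic form defined in \eqref{eq:lower}, with no lower bound assumed. Then, almost surely,
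\begin{align}\label{eq:free}
\int Q\big(\Delta_1(r,\cdot),\ldots,\Delta_D(r,\cdot)\big)\,dr\le C_2\Big((\gamma_n'+\delta_T)\|\Delta\|_\lt+(\gamma_n')^2\Big),
\end{align}
where $C_2$ depends only on $D$, $C_\h$, $C_\mk$, $C_A$ and $C_X$.
\end{proposition}

The left side of \eqref{eq:free} is the mean squared $\lt$ distance between the outputs of the fitted and the true integral operators at an independent copy of the lagged curves. Since $\|\Delta\|_\lt$ is bounded by \eqref{eq:sup}, this prediction error is $O(\gamma_n'+\delta_T)$ in any dimension. If the lower bound in \eqref{eq:lower} holds, the left side is at least $\kappa_X\|\Delta\|_\lt^2$. The inequality $ab\le(a^2+b^2)/2$ then recovers Theorem~\ref{thm:main} in the form
\[
\|\Delta\|_\lt^2\le\frac{C_2^2}{\kappa_X^2}(\gamma_n'+\delta_T)^2+\frac{2C_2}{\kappa_X}(\gamma_n')^2.
\]

\section{Conclusion}\label{sec:conclusion}
Under its hypotheses, the error bound of \cite{wang} concerns a vector autoregression of bounded dimension, and it follows by perturbing three matrices in the gradient of the loss. The same optimality condition gives a prediction bound in spaces of any dimension. We do not address whether the rate $n^{-2\alpha/(2\alpha+1)}+T^{-2\alpha/(2\alpha+1)}$ in their Corollary~1 holds for $W^{\alpha,2}$ under some satisfiable replacement for the covariance lower bounds.

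\begin{thebibliography}{99}

\bibitem[Aue et~al.(2015)]{aue}
Aue, A., Norinho, D.~D., and H\"ormann, S. (2015).
On the prediction of stationary functional time series.
{\em Journal of the American Statistical Association}, 110(509):378--392.

\bibitem[Aza\"is and Fort(2012)]{azais}
Aza\"is, J.-M. and Fort, J.-C. (2012).
Remark on the finite-dimensional character of certain results of functional statistics.
arXiv:1212.0757.

\bibitem[Bonnans and Shapiro(2000)]{bonnans}
Bonnans, J.~F. and Shapiro, A. (2000).
{\em Perturbation Analysis of Optimization Problems}. Springer.

\bibitem[Bosq(2000)]{bosq}
Bosq, D. (2000).
{\em Linear Processes in Function Spaces: Theory and Applications}. Springer.

\bibitem[Dontchev and Hager(1993)]{dontchev}
Dontchev, A.~L. and Hager, W.~W. (1993).
Lipschitzian stability in nonlinear control and optimization.
{\em SIAM Journal on Control and Optimization}, 31(3):569--603.

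\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
{\em Annals of Mathematical Statistics}, 19(3):293--325.

\bibitem[Mas and Roche(2026)]{mas}
Mas, A. and Roche, A. (2026).
Minimax prediction in the functional autoregressive model.
arXiv:2607.04823.

\bibitem[Roche(2019)]{roche}
Roche, A. (2019).
Variable selection and estimation in multivariate functional linear regression via the Lasso.
arXiv:1903.12414, version of September 2019.

\bibitem[Smale and Zhou(2007)]{smale}
Smale, S. and Zhou, D.-X. (2007).
Learning theory estimates via integral operators and their approximations.
{\em Constructive Approximation}, 26:153--172.

\bibitem[Wang et~al.(2020)]{wang}
Wang, D., Zhao, Z., Willett, R., and Yau, C.~Y. (2020).
Functional autoregressive processes in reproducing kernel Hilbert spaces.
arXiv:2011.13993.

\bibitem[Wang et~al.(2022)]{wang22}
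Wang, D., Zhao, Z., Yu, Y., and Willett, R. (2022).
Functional linear regression with mixed predictors.
{\em Journal of Machine Learning Research}, 23. arXiv:2012.00460.

\bibitem[Zhao(2026)]{zhao}
Zhao, Y. (2026).
Functional autoregression without truncation: a continuous-regularization approach.
arXiv:2604.25205.

\end{thebibliography}

\appendix
\bigskip
\noindent Appendices~\ref{app:dim} and~\ref{app:main} prove Theorem~\ref{thm:main}. Appendix~\ref{app:free}, which is independent of them, proves the extension. We work on the probability one event that $\|X_t\|_\h\le C_X$ for all $t$, and abbreviate $\gamma=\gamma_n'$ and $\delta=\delta_T$. The letter $C$ denotes a constant depending only on the parameters listed in the statement being proved, and $O(a)$ denotes a quantity of norm at most $Ca$. Recall from Section~\ref{subsec:consistency} that $\gamma=O(1)$.

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
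\begin{proof}
Apply \eqref{eq:lower} to $v=(\phi_k,0,\ldots,0)$, divide by $\mu_k$, and sum over $k$. By \eqref{eq:hnorm},
\[
\kappa_X\sum_{k=1}^m\frac1{\mu_k}\le\sum_{k=1}^m\frac{E\lb\phi_k,X_{t-1}\rb_\lt^2}{\mu_k}=E\|X_{t-1}\|_\h^2\le C_X^2.
\]
Each term $1/\mu_k$ is thus at most $\Lambda^2$, which gives the norm inequality by \eqref{eq:hnorm}. Each term $1/\mu_k=\|\phi_k\|_\h^2$ is also at least $1/C_\mk$ by \eqref{eq:sup}, which gives the bound on $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By Lemma~\ref{lem:dim}, $m=O(1)$, so the entrywise, spectral and Frobenius norms of the matrices below are interchangeable in $O(\cdot)$ bounds.

\medskip\noindent{\bf Step 1.} We write the loss in coordinates. With $\phi=(\phi_1,\ldots,\phi_m)^\top$, let
\[
X_t=\phi^\top x_t,\qquad\epsilon_t=\phi^\top e_t,\qquad A_d(r,s)=\phi(r)^\top B_d\,\phi(s),
\]
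so that $\|A_d\|_\lt=\|B_d\|_F$. Put $B=[B_1,\ldots,B_D]$ and $z_t=(x_{t-1}^\top,\ldots,x_{t-D}^\top)^\top$, and let $\widehat B$ and $B^*$ correspond to $\widehat A$ and $A^*$. Define
\[
G=\frac1n\sum_{i=1}^n\phi(s_i)\phi(s_i)^\top,\qquad
\widehat\Sigma=\frac1T\sum_tz_tz_t^\top,\qquad
N=\frac1T\sum_te_tz_t^\top,
\]
together with $G_D=\mathrm{diag}(G,\ldots,G)$ and $\Sigma=Ez_tz_t^\top$. The model \eqref{eq:model} reads $x_t=B^*z_t+e_t$, and \eqref{eq:lower} reads $\Sigma\succeq\kappa_XI$. The loss \eqref{eq:loss} and its gradient are
\begin{align}
\ell(B)&=\frac1T\sum_t(BG_Dz_t-x_t)^\top G\,(BG_Dz_t-x_t),\nonumber\\
\tfrac12\nabla\ell(B)&=G\big(BG_D\widehat\Sigma-B^*\widehat\Sigma-N\big)G_D.\label{eq:grad}
\end{align}

\noindent{\bf Step 2.} The definitions of $\gamma$ and $\delta$ give
\begin{align}\label{eq:three}
G=I+O(\gamma),\qquad\widehat\Sigma=\Sigma+O(\delta),\qquad N=O(\delta).
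\end{align}
For the first, apply \eqref{eq:quad} to $f=\phi_k\phi_l$, which has $\|f\|_\h\le C_\h\Lambda^2$. For the second, let $w\in\mathbb R^{mD}$ be a unit vector with blocks $w_d$. By Lemma~\ref{lem:dim} we may take $v_d=\phi^\top w_d/\Lambda$ in \eqref{eq:delta}, so the symmetric matrix $\widehat\Sigma-\Sigma$ satisfies $|w^\top(\widehat\Sigma-\Sigma)w|\le\Lambda\delta$. For the third, the Frobenius norm of the $d$th block of $N$ is the $\lt$ norm of $\frac1T\sum_t\epsilon_t(r)X_{t-d}(s)$, which is at most $\delta$.

\medskip\noindent{\bf Step 3.} Let $\Delta=\widehat B-B^*$. The matrices $\widehat B$, $B^*$, $\widehat\Sigma$ and $\Sigma$ are $O(1)$ by \eqref{eq:sup}, and so is $G$ by \eqref{eq:three}. Substituting \eqref{eq:three} into \eqref{eq:grad}, one factor at a time, gives
\[
\tfrac12\nabla\ell(\widehat B)=\Delta\Sigma+O(\gamma+\delta).
\]
The segment from the minimizer $\widehat B$ to $B^*$ is feasible, so $\lb\nabla\ell(\widehat B),\Delta\rb_F\le0$. Hence
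\[
\kappa_X\|\Delta\|_F^2\le\lb\Delta\Sigma,\Delta\rb_F\le C(\gamma+\delta)\|\Delta\|_F.
\]
Since $\|\Delta\|_F^2=\sum_d\|\widehat A_d-A_d^*\|_\lt^2$, the theorem follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}
\begin{proof}
{\bf Step 1.} Define self-adjoint operators $L$ and $L_n$ on $\h$, of norm at most $C_\mk$, by
\[
\lb Lf,g\rb_\h=\int f(s)g(s)\,ds,\qquad\lb L_nf,g\rb_\h=\frac1n\sum_{i=1}^nf(s_i)g(s_i).
\]
Then $(ALg)(r)=\lb Lg,A^\top\mk_r\rb_\h=\int A(r,s)g(s)\,ds$, and $(AL_ng)(r)$ is the corresponding grid average. Let $R=L_n-L$. Applying \eqref{eq:quad} to $fg$ and using Assumption~\ref{as:rkhs}, we obtain
\begin{align}\label{eq:R}
|\lb Rf,g\rb_\h|\le C\gamma\|f\|_\h\big(\|g\|_\lt+\gamma\|g\|_\h\big)\quad\text{and}\quad\|R\|_{\h,\op}\le C\gamma.
\end{align}
For $f$ and $g$ with $\h$ norms $O(1)$, it follows that
\begin{align}
\lb L_nf,\Delta_dL_ng\rb_\h-\lb Lf,\Delta_dLg\rb_\h
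&=\lb Rf,\Delta_dLg\rb_\h+\lb Rg,\Delta_d^\top Lf\rb_\h+\lb Rf,\Delta_dRg\rb_\h\nonumber\\
&=O\big(\gamma\|\Delta\|_\lt+\gamma^2\big).\label{eq:swap}
\end{align}
Indeed, $\Delta_dLg$ and $\Delta_d^\top Lf$ have $\lt$ norms $O(\|\Delta\|_\lt)$ by the Cauchy--Schwarz inequality, and $\h$ norms $O(1)$ because $\|\Delta_d\|_{\h,\op}\le2C_A$. The first bound in \eqref{eq:R} therefore handles the first two terms, and the second bound handles the third.

\medskip\noindent{\bf Step 2.} Put $u_t=\sum_d\Delta_dLX_{t-d}$ and $\rho_t=\sum_d\widehat A_dL_nX_{t-d}-X_t$, so that $\|u_t\|_\lt=O(\|\Delta\|_\lt)$ and $\|\rho_t\|_\h=O(1)$. The loss at $\widehat A$ is $\frac1T\sum_t\lb L_n\rho_t,\rho_t\rb_\h$. Its derivative along the segment towards $A^*$ is nonnegative, that is,
\[
\frac1T\sum_t\sum_{d=1}^D\lb L_n\rho_t,\Delta_dL_nX_{t-d}\rb_\h\le0.
\]
By \eqref{eq:swap}, this gives $\frac1T\sum_t\lb\rho_t,u_t\rb_\lt\le C(\gamma\|\Delta\|_\lt+\gamma^2)$.

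\medskip\noindent{\bf Step 3.} By \eqref{eq:model}, $u_t=\rho_t+\epsilon_t-\sum_d\widehat A_dRX_{t-d}$, and the last sum has $\lt$ norm $O(\gamma)$ by \eqref{eq:R} and \eqref{eq:sup}. Moreover,
\[
\frac1T\sum_t\lb\epsilon_t,u_t\rb_\lt=\sum_{d=1}^D\iint\Delta_d(r,s)\,\frac1T\sum_t\epsilon_t(r)X_{t-d}(s)\,dr\,ds=O(\delta\|\Delta\|_\lt).
\]
Together with Step 2, these facts yield
\[
\frac1T\sum_t\|u_t\|_\lt^2\le C\big((\gamma+\delta)\|\Delta\|_\lt+\gamma^2\big).
\]
Finally, the components of $v^r=(\Delta_1(r,\cdot),\ldots,\Delta_D(r,\cdot))$ have $\h$ norms at most $M=2C_A\sqrt{C_\mk}$. Applying \eqref{eq:delta} to $v^r/M$ gives
\[
Q(v^r)\le\frac1T\sum_tu_t^2(r)+M\delta\|v^r\|_\lt.
\]
Integrating over $r$ and using $\int\|v^r\|_\lt\,dr\le\|\Delta\|_\lt$ proves \eqref{eq:free}.
\end{proof}

\end{document}
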